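# Estimating Average Treatment Effects with a Known Double Index: the Minimax Exponent under Common Hölder Smoothness $q$ Is $\min\{1/2,\ 5q/(4q+1)\}$

Claude

*Autonomous unpublished manuscript*

**Summary.** Cheng et al. (2020) estimate an average treatment effect (ATE) by smoothing over a propensity index and a prognostic index. Their root-$n$ expansion assumes more than two derivatives. We determine how much smoothness is needed when the indices are known, the propensity score is an unknown function of the first, and the outcome regressions are unknown functions of the second. We assume bounded outcomes, positivity, and an unknown index density bounded away from zero and infinity. If the links and the density are Hölder of order $q\le1$, the minimax root mean squared error is $n^{-\min\{1/2,\,5q/(4q+1)\}}$ up to logarithmic factors. The root-$n$ expansion is attainable for $q>1/6$, and no estimator is uniformly root-$n$ consistent for $q<1/6$. Using only one index, or requiring double robustness, rules out that rate for $q<1/4$. With three different Hölder orders, the threshold is where their sum equals $1/2$. The lower bound also applies to unknown indices, and is proved by spreading confounding over logarithmically many scales.

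## 1. Introduction

Adjustment for many covariates in observational data often begins by reducing them to a few scores. A propensity score (PS) and a prognostic score (Hansen, 2008) can each remove confounding, and they can also be used together (Hu et al., 2012). The double-index propensity score (DiPS) of Cheng et al. (2020) smooths treatment status over the linear predictors of working PS and outcome models. One aim of the smoothing is protection against unknown link functions.

That protection comes with strong conditions. Theorem 1 of Cheng et al. assumes that the density of the two indices, and the regressions of treatment and outcome on them, have $q>2$ derivatives. The authors attribute the need for a higher-order kernel to smoothing in two dimensions. This raises the question of how far $q$ can be lowered by any estimator, and whether a second index makes the problem harder at all.

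We answer this for known indices when both index models hold with unknown links, under the boundedness conditions of Appendix A. The smoothness can be lowered to any $q>1/6$. Below that value the minimax rate is $n^{-5q/(4q+1)}$ up to logarithms, which is polynomially faster than is possible with either index alone. The remaining difficulty comes entirely from the unknown dependence between the indices. The lower bound holds with known uniform marginals, whereas a known joint density permits root-$n$ estimation without smoothness.

The closest earlier results concern a PS and an outcome regression that depend on the same $d$ covariates. Robins et al. (2009) proved the lower bound $n^{-4q/(4q+d)}$ for $q<d/4$. Higher-order influence functions attain it given enough smoothness of the design, and attain the root-$n$ rate for $q>d/4$ (Robins et al., 2008, 2017; Liu et al., 2017). Applied here, these methods give the threshold $1/2$ with both indices and $1/4$ with one. The lower bound does not carry over, because it perturbs the two regressions along a common coordinate. The design also affects minimax rates for conditional effects (Hou and Li, 2026). We know of no earlier determination of the rate for two distinct indices with a Hölder joint density.

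Several of our tools are borrowed. The estimator uses double sample splitting (Newey and Robins, 2018; McClean et al., 2024) and a truncation of products of scales in the spirit of Robins et al. (2017). The lower bound compares two random-sign mixtures, as in Robins et al. (2009). It factorizes them over groups of observations that share signs, a device also used in arXiv:2612.45279. Its coefficient pattern is that of the sparse-grid combination formula (Smolyak, 1963; Griebel et al., 1992). The main new step is to use that pattern to make confounding cancel exactly at all sufficiently coarse pairs of resolutions.

Section 2 gives the model and estimator, Section 3 the results, and Section 4 their limitations. The appendices contain complete proofs.

## 2. Method

### 2.1 Notations and Problem Setup

We observe $n$ independent copies of $Z=(U,V,T,Y)$, with $(U,V)\in[0,1]^2$, $T\in\{0,1\}$ and $Y\in[0,1]$. In the setting of Cheng et al., $U$ and $V$ are the indices $\boldsymbol\alpha^{\sf T}\mathbf X$ and $\boldsymbol\beta^{\sf T}\mathbf X$, possibly after monotone transformations. Let $f$ be their joint density. For $k=0,1$, let
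$$\pi_k(u,v)=P(T=k\mid U=u,V=v),\qquad \mu_k(u,v)=E(Y\mid U=u,V=v,T=k).$$
The target is $\Delta=\psi_1-\psi_0$, where $\psi_k=E\{\mu_k(U,V)\}$. Under consistency, positivity and no unmeasured confounding given $\mathbf X$, this is the ATE if the PS depends on $\mathbf X$ only through $U$, or the outcome regressions only through $V$.

Throughout, $n$ is sufficiently large. The constant $K$, which may change between occurrences, and the constants in $\lesssim$ depend only on the model.

### 2.2 Index Models for Nuisance Functions

The two index restrictions are
$$\pi_k(u,v)=\pi_k(u)\qquad\text{and}\qquad \mu_k(u,v)=\mu_k(v),\qquad k=0,1. \tag{1}$$
For $a,b,\gamma\in(0,1]$, let $\mathcal M(a,b,\gamma)$ contain the laws that satisfy (1) and the conditions of Appendix A. These say that $\pi_k$, $\mu_k$ and $f$ are Hölder of orders $a$, $b$ and $\gamma$, and that $\pi_k$ and $f$ are bounded above and away from zero. Put
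$$\tau=a+b+\gamma,\qquad s=\max(a,b)+\gamma,\qquad \theta=\frac{(1-2\tau)_+}{1+2s},$$
$$r=\frac{1-\theta}{2}=\min\Big\{\frac12,\ \frac{2s+\min(a,b)}{2s+1}\Big\}.$$
When $\tau\le1/2$, we have $\tau+s\theta=r$.

### 2.3 A Multiscale Double-Index Estimator

Fix an arm $k$ and drop it from the notation. Let $D=I(T=k)$, $w=1/\pi_k$, $R_1=1$ and $R_2=DY$. We describe the case $a\le b$. If $a>b$, interchange $(U,w,R_1,a)$ with $(V,\mu,R_2,b)$. Set
$$m=n/\log^2n,\qquad N=\lfloor n/\log^5n\rfloor,\qquad L=\lfloor\theta\log_2N\rfloor .$$
Reserve $n_0=\lceil2(2L+4)m\rceil=o(n)$ observations. From them take $2L+4$ disjoint folds with independent Poisson$(m)$ sizes, and report zero if the sizes sum to more than $n_0$.

The bins of level $\ell$ divide $[0,1]$ into $N2^\ell$ equal intervals. For a given fold and a variable $R$, define
$$\widehat H_\ell[R](v)=\frac{N2^\ell}{m}\sum_{i\in\text{fold}}R_i\,I(V_i\text{ lies in the level-}\ell\text{ bin of }v),\qquad \widehat\Gamma=\frac1{\widehat H_0[D]+N/m}.$$
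Write $\widehat H_{(\ell)}=\widehat H_\ell-\widehat H_{\ell-1}$, with $\widehat H_{-1}=0$. Estimate $\mu$ by $\widehat g=\sum_{\ell=0}^L\widehat G_\ell$, where
$$\widehat G_\ell=\widehat\Gamma\,\Big\{\widehat H_{(\ell)}[R_2]-\sum_{j=0}^{\ell-1}\widehat H_{(\ell-j)}[D]\,\widehat G_j\Big\}. \tag{2}$$
Each step uses one new fold for $\widehat\Gamma$ and another for the histograms in braces. From the last two folds compute $\widehat w=\widehat\Gamma\,\widehat H_0[R_1]$, binning on $U$ instead of $V$. With $\mathbb P'$ denoting the average over the $n-n_0$ unreserved observations, let
$$\widehat\psi_k=\mathbb P'\{R_1\widehat g(V)+R_2\widehat w(U)-D\,\widehat w(U)\widehat g(V)\},\qquad \widehat\Delta=\widehat\psi_1-\widehat\psi_0 .$$

## 3. Asymptotic Rates and Robustness Properties

**Theorem 1.** *Suppose $a+b+\gamma<1/2$. For all large $n$, every estimator $\widetilde\Delta$ satisfies*
$$\sup_{P\in\mathcal M(a,b,\gamma)}P\big\{|\widetilde\Delta-\Delta|\ge n^{-r}(\log n)^{-K}\big\}\ge\frac13 .$$
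*This remains true if $Y$ is binary, $\mu_0\equiv1/2$, and $U$ and $V$ are each known to be uniform.*

*Proof sketch:* We put random oscillations in $\pi_1(u)$ and $\mu_1(v)$ at $L\asymp\log n$ scales, all finer than $1/n$. The density couples scale $\ell$ in $u$ to scale $\ell'$ in $v$. Each coupling contributes confounding $+\zeta$ if $\ell+\ell'=L+1$ and $-\zeta$ if $\ell+\ell'=L$. The contributions cancel in every row and column except the last, but their total is $\zeta$. A group of observations can reveal this total only if one member has unusually close neighbors. The expected number of such groups is at most about $n2^{-L}$, and each carries information at most about $\zeta^2$. See Appendix B.

Adding independent covariates and withholding the index directions cannot help an estimator. Theorem 1 therefore applies to every unknown-index model containing these laws.

The matching upper bound uses the balance condition
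$$\theta\max(a,b,\gamma)\le\min\{\max(a,b),\gamma\}. \tag{3}$$
It holds automatically if $\tau\ge1/2$ or $\gamma=\max(a,b)$, and hence whenever the three orders are equal.

**Theorem 2.** *(i) Under (3), $\sup_{P\in\mathcal M(a,b,\gamma)}E(\widehat\Delta-\Delta)^2\le n^{-2r}(\log n)^K$.*

*(ii) If $a+b+\gamma>1/2$, then for $k=0,1$,*
$$n^{1/2}(\widehat\psi_k-\psi_k)=n^{-1/2}\sum_{i=1}^n\Big[\frac{I(T_i=k)}{\pi_k(U_i)}\{Y_i-\mu_k(V_i)\}+\mu_k(V_i)-\psi_k\Big]+\mathrm{Rem}_n, \tag{4}$$
*where $E(\mathrm{Rem}_n^2)\to0$ uniformly over $\mathcal M(a,b,\gamma)$.*

*Proof sketch:* The bias pairs a residual in $u$ with a residual in $v$. It would vanish if the indices were independent within each rectangle of bins. Smoothness of $f$ therefore supplies a third small factor, giving $N^{-a-b-\gamma}$. Recursion (2) gains a further factor of about $2^{-sL}$, at a variance of order $2^L/m$. See Appendix C.

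The summand in (4) is the influence function $\varphi_{i,k}$ of Cheng et al. under (1). Since the arms are treated separately, Theorem 2 also allows arm-specific prognostic indices.

**Corollary 1.** *Under (3), the minimax root mean squared error over $\mathcal M(a,b,\gamma)$ lies between $n^{-r}(\log n)^{-K}$ and $n^{-r}(\log n)^{K}$. In particular, for every $q\in(0,1]$ the exponent over $\mathcal M(q,q,q)$ is $\min\{1/2,\,5q/(4q+1)\}$.*

For $\tau\ge1/2$, the lower bound is the usual one for a Bernoulli mean, obtained by taking $\mu_1$ constant.

### 3.1 Robustness

Double robustness costs smoothness. Let $\mathcal M^\cup(q)$ contain the laws that satisfy Appendix A with $a=b=\gamma=q$ and at least one of the two restrictions in (1).

**Proposition 1.** *The minimax root mean squared error over $\mathcal M^\cup(q)$ is $O(n^{-1/2})$ if $q>1/4$, and is at least of order $n^{-4q/(4q+1)}$ if $q<1/4$.*

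### 3.2 Contributions of the Indices and Their Density

**Proposition 2.** *(i) For $q<1/4$, any estimator using only $(U_i,T_i,Y_i)_{i\le n}$, or only $(V_i,T_i,Y_i)_{i\le n}$, has maximal root mean squared error at least of order $n^{-4q/(4q+1)}$ over $\mathcal M(q,q,q)$.*

*(ii) If $f$ is known, root mean squared error $O(n^{-1/2})$ is attainable under (1) and condition (A1), without smoothness.*

Thus, for $1/6<q<1/4$, each index identifies $\Delta$, but uniform root-$n$ estimation requires both. Appendix D derives the two propositions from Robins et al. (2009) and standard sample-splitting arguments.

## 4. Discussion

With known indices and both restrictions in force, the condition $q>2$ can be replaced by $q>1/6$, and no smaller threshold gives a uniform root-$n$ rate. The second index helps because confounding must pass through three functions: the PS, the outcome regression and the density connecting their arguments.

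The upper bounds do not cover estimated index directions, which Cheng et al. allow and which could raise the threshold. They concern the estimator of Section 2.3 rather than DiPS itself, and that estimator uses $(a,b,\gamma)$ when $\tau<1/2$. We have not determined the logarithmic factors. When (3) fails, Theorem 1 still holds, but we do not claim that its exponent is attained.

## References

Cheng, D., Chakrabortty, A., Ananthakrishnan, A. N., and Cai, T. (2020). Estimating average treatment effects with a double-index propensity score. *Biometrics* **76**, 767–777. arXiv:1702.01349.

*Extrapolation beyond overlap: Minimax risk and model sensitivity.* Preprint, arXiv:2612.45279.

Griebel, M., Schneider, M., and Zenger, C. (1992). A combination technique for the solution of sparse grid problems. In *Iterative Methods in Linear Algebra*, 263–281. North-Holland.

Hansen, B. B. (2008). The prognostic analogue of the propensity score. *Biometrika* **95**, 481–488.

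Hou, Y. and Li, Z. (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.

Hu, Z., Follmann, D. A., and Qin, J. (2012). Semiparametric double balancing score estimation for incomplete data with ignorable missingness. *Journal of the American Statistical Association* **107**, 247–257.

Liu, L., Mukherjee, R., Newey, W. K., and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

McClean, A., Balakrishnan, S., Kennedy, E. H., and Wasserman, L. (2024). Double cross-fit doubly robust estimators: Beyond series regression. arXiv:2403.15175.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Robins, J., Li, L., Tchetgen Tchetgen, E., and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* **2**, 335–421.

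Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* **3**, 1305–1321.

Robins, J., Li, L., Mukherjee, R., Tchetgen Tchetgen, E., and van der Vaart, A. (2017). Minimax estimation of a functional on a structured high-dimensional model. *Annals of Statistics* **45**, 1951–1987.

Smolyak, S. A. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. *Soviet Mathematics Doklady* **4**, 240–243.

## Appendix A: Regularity Conditions

Fix $M\ge4$ and write $[F]_c=\sup_{x\ne x'}|F(x)-F(x')|/|x-x'|^c$. For $k=0,1$:

- **(A1)** $0\le Y\le1$, $\ 1/M\le f\le M$ on $[0,1]^2$, and $\pi_k\ge1/M$.
- **(A2)** $[\pi_k]_a\le M$, $\ [\mu_k]_b\le M$, and $[f]_\gamma\le M$.

The Hölder norm $\|F\|_\infty+[F]_c$ is submultiplicative.

## Appendix B: Derivation of Theorem 1

### Construction

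In this appendix $N$ and $L$ have new values. Let $c_0=\min(a,b,\gamma)$, $D_0=\lceil1/c_0\rceil$, $N=\lceil n\log n\rceil$ and $N_\ell=N2^\ell$. Let $L$ be the least integer with
$$2^L\ge n^\theta(\log n)^{2D_0+2}. \tag{5}$$
Since $\theta>0$, we have $L\asymp\log n$.

Put $\phi_0(x)=x(4-x^2)_+$ and $\phi(x)=\phi_0(x)/\{\sum_{j\in\mathbb Z}\phi_0(x-j)^2\}^{1/2}$. The denominator is positive, even and periodic. Hence $\phi$ is odd, Lipschitz and zero outside $(-2,2)$, and $\sum_j\phi(x-j)^2=1$. For $1\le\ell\le L$ define
$$\lambda_\ell(u)=\sum_{j\in\mathbb Z}\omega_{\ell,\,j\bmod N_\ell}\,\phi(N_\ell u-j),$$
where the $\omega$'s are independent uniform signs. Let $(\xi_\ell)$ be an independent copy of $(\lambda_\ell)$, and write $E_\omega$ for expectation over all signs. Then
$$E_\omega\lambda_\ell(u)=0,\quad E_\omega\lambda_\ell(u)^2=1,\quad \int_0^1\lambda_\ell=0,\quad |\lambda_\ell|\le2,\quad [\lambda_\ell]_c\lesssim N_\ell^c\ \ (0<c\le1).$$
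Values of $\lambda_\ell$ at points whose distance modulo 1 is at least $4/N_\ell$ involve disjoint signs.

Choose the amplitudes
$$A_\ell=L^{-2}N_\ell^{-a},\qquad B_\ell=L^{-2}N_\ell^{-b},\qquad \zeta=L^{-6}N^{-\tau}2^{-sL},\qquad C_{\ell\ell'}=\frac{\zeta}{A_\ell B_{\ell'}},$$
the last for $\ell+\ell'\in\{L,L+1\}$. For these pairs $a\ell+b\ell'\le\max(a,b)(L+1)$, so
$$C_{\ell\ell'}\le2L^{-2}N_L^{-\gamma}. \tag{6}$$
Every amplitude is at most $n^{-c_0}$. Also, since $\tau+s\theta=r<1/2$,
$$\zeta\ge n^{-r}(\log n)^{-K}\ge n^{-1/2}. \tag{7}$$

For $1\le\ell,\ell'\le L$, let $\varepsilon_{\ell\ell'}$ be $1$ if $\ell+\ell'=L+1$, be $-1$ if $\ell+\ell'=L$, and be zero otherwise. The first $L-1$ row sums and column sums of this array vanish, and its total is 1. Write $\Xi=\sum_\ell B_\ell\xi_\ell$. For $\sigma=\pm1$, take $Y$ binary and set
$$f(u,v)=1+\sum_{\ell,\ell'}\varepsilon_{\ell\ell'}C_{\ell\ell'}\lambda_\ell(u)\xi_{\ell'}(v),\qquad \pi_1(u)=\frac12\prod_{\ell=1}^L\{1+A_\ell\lambda_\ell(u)\},$$
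$$\mu_1(v)=\tfrac12+\sigma\{\Xi(v)-\zeta\},\qquad \mu_0\equiv\tfrac12 .$$

By (6) and submultiplicativity, $f-1$, $\pi_1-1/2$ and $\mu_1-1/2$ have Hölder norms $O(1/L)$ of orders $\gamma$, $a$ and $b$. Both marginals of $f$ are uniform. Every choice of signs therefore gives a law in $\mathcal M(a,b,\gamma)$ with
$$\Delta=-\sigma\zeta. \tag{8}$$
Its density at $z=(u,v,t,y)$ is
$$p_\sigma(z)=f(u,v)\,\pi_t(u)\,\big[\tfrac12+\sigma t(2y-1)\{\Xi(v)-\zeta\}\big]. \tag{9}$$
For large $n$, we have $1/2\le f\le2$ and $p_\sigma\ge1/8$.

### Supporting Lemmas

Lemma 1 gives the exact cancellation. Lemma 2 bounds the discrepancy where cancellation fails, and Lemma 3 bounds how often it fails. Let $\pi_1^{[d]}$ and $\Xi^{[d]}$ be the product and sum above restricted to $\ell\le d$, and put $\pi_0^{[d]}=1-\pi_1^{[d]}$.

**Lemma 1.** *Let $d,d'\ge0$ with $d+d'<L$. Let $E'$ average over the signs of $\lambda_\ell$ for $\ell>d$ and of $\xi_{\ell'}$ for $\ell'>d'$. Then*
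$$E'p_\sigma(z)=\pi_t^{[d]}(u)\big\{\tfrac12+\sigma t(2y-1)\Xi^{[d']}(v)\big\}.$$

*Proof.* Take $F\in\{1,\pi_1(u)\}$ and $G\in\{1,\Xi(v)\}$, and put
$$x_\ell=E'\{F\lambda_\ell(u)\}/A_\ell,\qquad x'_{\ell'}=E'\{G\xi_{\ell'}(v)\}/B_{\ell'}.$$
For $\ell>d$, the $x_\ell$ have a common value $x_*$. It is $0$ if $F=1$ and $\pi_1^{[d]}$ if $F=\pi_1$. For $\ell'>d'$, the $x'_{\ell'}$ have a common value $x'_*$. It is $0$ if $G=1$ and $1$ if $G=\Xi$. By independence,
$$E'\{(f-1)FG\}=\zeta\sum_{\ell,\ell'}\varepsilon_{\ell\ell'}x_\ell x'_{\ell'}.$$
Now write
$$x_\ell x'_{\ell'}=(x_\ell-x_*)(x'_{\ell'}-x'_*)+(x_\ell-x_*)x'_*+x_*(x'_{\ell'}-x'_*)+x_*x'_* .$$
The first term vanishes whenever $\varepsilon_{\ell\ell'}\ne0$, because then $\ell>d$ or $\ell'>d'$. The second and third sum to zero against $\varepsilon$, because rows $\ell\le d$ and columns $\ell'\le d'$ have zero sums. Hence $E'\{(f-1)FG\}=\zeta x_*x'_*$, which gives
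$$E'f=1,\qquad E'(f\pi_1)=\pi_1^{[d]},\qquad E'(f\pi_1\Xi)=\pi_1^{[d]}(\Xi^{[d']}+\zeta).$$
Substituting in (9) cancels $\zeta$. ∎

**Lemma 2.** *For every $j\ge1$ and all $z_1,\dots,z_j$,*
$$\Big|E_\omega\prod_{i=1}^jp_{+}(z_i)-E_\omega\prod_{i=1}^jp_{-}(z_i)\Big|\le K^jL^{D_0}\zeta .$$

*Proof.* Associate with observation $i$ the $4L$ atoms
$$A_\ell\lambda_\ell(u_i),\qquad B_{\ell'}\xi_{\ell'}(v_i),\qquad C_{\ell\ell'}\lambda_\ell(u_i)\xi_{\ell'}(v_i),\qquad \zeta .$$
Expand the product of the densities (9) into monomials in these atoms. Each subset of the $4Lj$ atoms occurs at most once, with a coefficient of modulus at most 1. Each atom is bounded by four times its amplitude. By (7), the monomials of degree at least $D_0$ have total modulus at most
$$n^{-c_0D_0/2}(1+4n^{-c_0/2})^{4Lj}\le2^j\zeta .$$

There are at most $(4Lj)^{D_0}$ other monomials. Consider one that changes sign with $\sigma$ and has nonzero expectation. We claim that the product of its amplitudes is at most $\zeta$. This is clear if it contains an atom $\zeta$. Otherwise it contains an odd number of $B$-atoms.

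Form a multigraph whose vertices are the fields $\lambda_\ell,\xi_{\ell'}$ and two further vertices $\mathsf a,\mathsf b$. An $A$-atom joins $\mathsf a$ to its field, a $B$-atom joins its field to $\mathsf b$, and a $C$-atom joins its two fields. Every field has even degree, since otherwise reversing its signs would show that the expectation is zero. The vertex $\mathsf b$ has odd degree, so its component contains another vertex of odd degree, which must be $\mathsf a$. There is therefore a simple path
$$\mathsf a,\ \lambda_{\ell_1},\ \xi_{\ell'_1},\ \dots,\ \lambda_{\ell_h},\ \xi_{\ell'_h},\ \mathsf b .$$
Because $A_\ell B_{\ell'}C_{\ell\ell'}=\zeta$, the product of the amplitudes along this path is
$$A_{\ell_1}B_{\ell'_h}\prod_{i=1}^hC_{\ell_i\ell'_i}\prod_{i=1}^{h-1}C_{\ell_{i+1}\ell'_i}=\zeta\prod_{i=1}^{h-1}C_{\ell_{i+1}\ell'_i}^2\le\zeta .$$
The remaining amplitudes are at most 1, which proves the claim. The difference in the lemma is thus at most $2\{2^j+(16Lj)^{D_0}\}\zeta$. ∎

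Call two observations *$U$-linked at level $\ell$* if their $U$-values are less than $4/N_\ell$ apart modulo 1, and define $V$-links likewise. A link at one level implies a link at every lower level. Let $d_i$ be the highest level in $\{1,\dots,L\}$ at which observation $i$ has a $U$-link to another observation, or zero if it has none. Define $d_i'$ in the same way from $V$-links.

Join two observations if they have a link of either kind at level 1. A connected component $\mathcal C$ of this graph is *exposed* if $d_i+d_i'\ge L$ for some $i\in\mathcal C$.

**Lemma 3.** *For each fixed $K_0\ge1$, uniformly over the signs,*
$$E\sum_{\mathcal C\ \mathrm{exposed}}K_0^{|\mathcal C|}=O(Ln2^{-L}).$$

*Proof.* An exposed component contains a seed of one of two types:

- a pair linked at level $L$;
- an observation with a $U$-link at level $\ell$ and a $V$-link at level $L-\ell$, for some $1\le\ell<L$, together with its one or two partners.

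Given the signs, the index pairs are independent with density at most 2. The expected number of seeds is therefore at most a constant times
$$\frac{n^2}{N2^L}+L\,\frac{n^2+n^3}{N^22^L}\lesssim Ln2^{-L}.$$

If the component has $j$ further observations, they are attached to the seed by a forest of links. There are at most $n^j/j!$ choices of these observations and $(j+3)^j$ choices of their parents. Given the seed, each such forest is present with probability at most $(K/N)^j$. Since $(j+3)^j/j!\le e^{j+3}$, the expectation in the lemma is at most a constant times
$$Ln2^{-L}\sum_{j\ge0}(eK_0)^{j+3}(Kn/N)^j .$$
The series is bounded because $n/N\to0$. ∎

### Main Result

Let $\bar P_\sigma$ have density $E_\omega\prod_{i=1}^np_\sigma(z_i)$. Different components involve disjoint signs, so this density is the product over components of
$$\bar p_{\sigma,\mathcal C}=E_\omega\prod_{i\in\mathcal C}p_\sigma(z_i).$$
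The indices have the same law under $\bar P_+$ and $\bar P_-$. Given the indices, the treatments and outcomes are independent across components. Their mass functions are $\bar p_{\sigma,\mathcal C}/\bar f_{\mathcal C}$, where $\bar f_{\mathcal C}=E_\omega\prod_{i\in\mathcal C}f(u_i,v_i)$.

Suppose $\mathcal C$ is not exposed. The signs entering $p_\sigma(z_i)$ at $U$-levels above $d_i$ or $V$-levels above $d_i'$ enter no other factor. Averaging over them first, Lemma 1 gives
$$\bar p_{\sigma,\mathcal C}=E_\omega\prod_{i\in\mathcal C}\pi_{t_i}^{[d_i]}(u_i)\big\{\tfrac12+\sigma t_i(2y_i-1)\Xi^{[d_i']}(v_i)\big\}.$$
Reversing all signs of the $\xi$-fields shows that $\bar p_{+,\mathcal C}=\bar p_{-,\mathcal C}$.

Suppose instead that $\mathcal C$ is exposed. There are $4^{|\mathcal C|}$ possible values of its treatments and outcomes. Moreover, $\bar f_{\mathcal C}\ge2^{-|\mathcal C|}$ and $\bar p_{\sigma,\mathcal C}\ge8^{-|\mathcal C|}$. By Lemma 2, the squared Hellinger distance between its two conditional laws is at most
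$$\sum_{(t_i,y_i)_{i\in\mathcal C}}\frac{(\bar p_{+,\mathcal C}-\bar p_{-,\mathcal C})^2}{\bar f_{\mathcal C}\,\bar p_{+,\mathcal C}}\le K^{|\mathcal C|}L^{2D_0}\zeta^2 .$$

Squared Hellinger distance is subadditive over products. Lemma 3, (5) and the identity $\theta(1+2s)=1-2\tau$ now give
$$H^2(\bar P_+,\bar P_-)\lesssim L^{2D_0+1}\zeta^2n2^{-L}\le L^{2D_0+1}n^{1-2\tau}2^{-(1+2s)L}\lesssim\frac1{\log n}.$$
Hence the two error probabilities of any test between the mixtures sum to at least $1-o(1)$. By (8), the sign of $\widetilde\Delta$ identifies $\sigma$ whenever $|\widetilde\Delta-\Delta|<\zeta$. So $P(|\widetilde\Delta-\Delta|\ge\zeta)\ge1/2-o(1)$ for some law in the construction, and (7) completes the proof. ∎

## Appendix C: Derivation of Theorem 2

Here $m$, $N$ and $L$ are as in Section 2.3. Let $f_1,f_2$ be the marginals of $f$. Let $\rho=f\pi_k$, with marginals $\rho_1(u)$ and $\rho_2(v)$. For bounded $F=F(U,V)$,
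$$E(DF)=\int\rho F,\qquad E(R_1F)=\int\rho wF,\qquad E(R_2F)=\int\rho\mu F,\qquad \psi=\int\rho w\mu. \tag{10}$$

Both $f_1$ and $\rho_2$ are $\gamma$-Hölder, and $\rho_1=\pi_kf_1$. Therefore
$$\kappa=\frac{\rho}{\rho_1\rho_2}=\frac{f}{f_1\rho_2}$$
is $\gamma$-Hölder. The functions $w,\mu,\rho_1,\rho_2$ are bounded and Hölder of orders $a,b,\min(a,\gamma),\min(b,\gamma)$, and $\rho_1,\rho_2\ge M^{-2}$.

The proof uses only these facts and boundedness, which are preserved by the interchange in Section 2.3. We may thus assume $a\le b$. Put $\eta=\min(b,\gamma)$. Since $2^L\le N^\theta$, condition (3) gives
$$(N2^L)^{-\eta}\le2^{-sL}. \tag{11}$$

The folds exceed the reserved sample with probability at most $e^{-m}$. We analyze the estimator as though the reserved sample were unlimited, which changes the mean square bounds by $O(e^{-m})$. By Poisson sampling, the restrictions of $\widehat g$ to distinct level-0 bins are then independent. The same holds for $\widehat w$, and $\widehat w$ is independent of $\widehat g$.

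Let $\Pi_\ell$ average over level-$\ell$ bins, and write $F_{(\ell)}=\Pi_\ell F-\Pi_{\ell-1}F$ with $\Pi_{-1}=0$. The population versions of the estimators are
$$W=\frac{\Pi_0(\rho_1w)}{\Pi_0\rho_1},\qquad G_\ell=\frac{(\rho_2\mu)_{(\ell)}-\sum_{j<\ell}(\rho_2)_{(\ell-j)}G_j}{\Pi_0\rho_2},\qquad g=\sum_{\ell=0}^LG_\ell. \tag{12}$$
For a random function, write $\|F\|_*^2=\sup_xE\{F(x)^2\}$.

### Supporting Lemmas

**Lemma 4.** $\ \big|\int\rho(W-w)(g-\mu)\big|\lesssim(1+L)N^{-\tau}2^{-sL}$.

*Proof.* The function $\rho_1(w-W)$ is $O(N^{-a})$ and integrates to zero on each level-0 bin. Hence $Q(v)=\int\rho_1(u)\{w(u)-W(u)\}\kappa(u,v)\,du$ satisfies
$$\|Q\|_\infty\lesssim N^{-a-\gamma},\qquad [Q]_\gamma\lesssim N^{-a}. \tag{13}$$
The integral in the lemma equals $\int Q\rho_2(\mu-g)$.

Let $e=\rho_2(\mu-G_0)$, so that $\Pi_0e=0$. The oscillation of $e$ on a level-$\ell$ bin is at most a constant times
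$$(N2^\ell)^{-b}+N^{-b}(N2^\ell)^{-\eta}. \tag{14}$$
For $\ell\ge1$, recursion (12) reads
$$\sum_{j=1}^\ell(\rho_2)_{(\ell-j)}G_j=e_{(\ell)}. \tag{15}$$
Here $|e_{(\ell)}|\lesssim N^{-b}2^{-\eta\ell}$, and $|(\rho_2)_{(i)}|\lesssim(N2^i)^{-\eta}$ for $i\ge1$. Thus $x_\ell=N^b2^{\eta\ell}\|G_\ell\|_\infty$ satisfies $x_\ell\le K+KN^{-\eta}\sum_{1\le j<\ell}x_j$. Since $LN^{-\eta}\to0$, induction gives
$$\|G_\ell\|_\infty\lesssim N^{-b}2^{-\eta\ell},\qquad 1\le\ell\le L. \tag{16}$$

Summing (15) over $\ell\le L$ gives $\sum_{j=1}^LG_j\Pi_{L-j}\rho_2=\Pi_Le$. Therefore
$$\rho_2(\mu-g)=(e-\Pi_Le)-\sum_{j=1}^LG_j(\rho_2-\Pi_{L-j}\rho_2).$$
By (11), (13) and (14), the first term contributes
$$\Big|\int(Q-\Pi_LQ)(e-\Pi_Le)\Big|\lesssim N^{-a}(N2^L)^{-\gamma}(N2^L)^{-b}=N^{-\tau}2^{-sL}.$$
By (11), (13) and (16), the sum contributes at most a constant times
$$N^{-a-\gamma}\,LN^{-b}(N2^L)^{-\eta}\le LN^{-\tau}2^{-sL}. \qquad ∎$$

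**Lemma 5.** *We have $\|E\widehat w-W\|_\infty+\|E\widehat g-g\|_\infty\lesssim1/n$, $\ \|\widehat w-w\|_*^2\lesssim N/m$, and $\|\widehat g-\mu\|_*^2\lesssim2^L$. If $L=0$, then $\|\widehat g-\mu\|_*^2\lesssim N/m$.*

*Proof.* For $X\sim\mathrm{Poisson}(\nu)$,
$$E(X+1)^{-1}=(1-e^{-\nu})/\nu,\qquad E(X+1)^{-2}\le\nu^{-2}+3\nu^{-3}.$$
The inequality follows from
$$\frac1{(X+1)^2}\le\frac1{(X+1)(X+2)}+\frac3{(X+1)(X+2)(X+3)}.$$
Taking $\nu=(m/N)\Pi_0\rho_2\gtrsim\log^3n$ gives $E\widehat\Gamma=(1-e^{-\nu})/\Pi_0\rho_2$ and $\operatorname{var}\widehat\Gamma\lesssim N/m$. The level-$\ell$ histograms are unbiased for the corresponding bin averages and have variance $O(N2^\ell/m)$. The same facts hold when binning on $U$.

Hence $\widehat w$ and $\widehat G_0$ have variance $O(N/m)$, and their means are within $O(n^{-2})$ of $W$ and $G_0$. Also $|W-w|^2+|G_0-\mu|^2\lesssim N^{-2a}\lesssim N/m$. This proves the claims for $\widehat w$ and for $L=0$.

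Because each step of (2) uses new folds, $E\widehat G_\ell$ satisfies recursion (12) with an additional factor $1-e^{-\nu}$. Thus
$$|E\widehat G_\ell-G_\ell|\le e^{-\nu}|G_\ell|+KN^{-\eta}\sum_{j<\ell}|E\widehat G_j-G_j|.$$
By (16) and induction, each difference is $O(n^{-2})$.

Finally, $\|\widehat H_{(\ell)}[R_2]\|_*\lesssim2^{\ell/2}$, and $\|\widehat H_{(i)}[D]\|_*\lesssim2^{i/2}(\log n)^{-3/2}$ for $i\ge1$. By independence and Minkowski's inequality, $x_\ell=2^{-\ell/2}\|\widehat G_\ell\|_*$ satisfies
$$x_\ell\le K+K(\log n)^{-3/2}\sum_{j<\ell}x_j .$$
Since $L=O(\log n)$, the $x_\ell$ are bounded, and so $\|\widehat g\|_*\lesssim2^{L/2}$. ∎

**Lemma 6.** *Let $F(u,v)$ and $G(u,v)$ be independent random functions. Suppose the restrictions of $F$ to distinct level-0 bins of $u$ are independent, as are the restrictions of $G$ to distinct level-0 bins of $v$. Then*
$$\operatorname{var}\int\rho FG\le2M^2\|F\|_*^2\|G\|_*^2/N .$$

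*Proof.* Split the integral over the $N^2$ rectangles of bins. Each piece has root mean square at most $M\|F\|_*\|G\|_*/N^2$. Two pieces are independent unless they share a row or column, which holds for at most $2N^3$ ordered pairs. ∎

### Main Result

Let $\widehat\chi=R_1\widehat g+R_2\widehat w-D\widehat w\widehat g$, and define $\chi$ in the same way from $(w,\mu)$. Then $\chi-\psi$ is the summand in (4). By (10),
$$\widehat\psi-\psi=\mathbb P'(\chi-\psi)+(\mathbb P'-P)(\widehat\chi-\chi)-\widehat B,\qquad \widehat B=\int\rho(\widehat w-w)(\widehat g-\mu). \tag{17}$$

Write $\epsilon_w=\|\widehat w-w\|_*$ and $\epsilon_g=\|\widehat g-\mu\|_*$. Conditioning on the folds shows that the middle term has second moment $O\{(\epsilon_w^2+\epsilon_g^2+\epsilon_w^2\epsilon_g^2)/n\}$. Lemma 6 gives $\operatorname{var}\widehat B\lesssim\epsilon_w^2\epsilon_g^2/N$. Independence and Lemmas 4 and 5 give
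$$|E\widehat B|\lesssim(1+L)N^{-\tau}2^{-sL}+1/n .$$
Consequently,
$$E(\widehat\psi-\psi)^2\lesssim2^L/m+(1+L)^2N^{-2\tau}2^{-2sL}.$$
Since $2^L\asymp N^\theta$, $1-\theta=2r$ and $\tau+s\theta\ge r$, this proves (i).

If $\tau>1/2$, then $L=0$. The last two terms of (17) have second moment at most a constant times
$$\frac{N}{mn}+\frac N{m^2}+N^{-2\tau}+n^{-2}=o(1/n).$$
Replacing $\mathbb P'$ by the full-sample average in the first term costs $\operatorname{var}(\chi)\{(n-n_0)^{-1}-n^{-1}\}=o(1/n)$ in mean square. This proves (ii). ∎

## Appendix D: Derivations of Propositions 1 and 2

We use Theorem 3.1 of Robins et al. (2009) in the following form. Let a covariate on $[0,1]$ have density $f_*$, let its PS be $\pi_*$, and let a binary outcome have treated regression $\mu_*$. For $q<1/4$, the minimax error for $\int f_*\mu_*$ is at least of order $n^{-4q/(4q+1)}$ when $(f_*,\pi_*,\mu_*)$ ranges over a fixed $q$-Hölder ball about $(1,\frac12,\frac12)$. Their construction perturbs these constants, and rescaling its bump function makes the radius as small as desired. We take control outcomes to be Bernoulli$(1/2)$.

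*Proof of Proposition 1.* The laws with $f=f_*(u)$, $\pi_1=\pi_*(u)$ and $\mu_1=\mu_*(u)$ belong to $\mathcal M^\cup(q)$, and under them $V$ is independent noise. This gives the lower bound.

For the upper bound, use Section 2.3 with $L=0$ and $m=n/16$. Identities (10) and (17) hold with $w$ and $\mu$ bivariate. As in Lemma 5, $\widehat w$ and $\widehat g$ have variance $O(N/m)$, and their means are within $O(1/n)$ of the bounded functions
$$W=\frac{\Pi_0f_1}{\Pi_0\rho_1},\qquad G_0=\frac{\Pi_0\int\rho\mu\,du}{\Pi_0\rho_2}.$$
The first two terms of (17) thus have second moment $O(1/n)$. The difference $\widehat B-E\widehat B$ is a sum of three integrals, each with at least one centered factor. Lemma 6 gives $\operatorname{var}\widehat B\lesssim1/m$.

If $\pi_k$ depends only on $u$, then $E\widehat B$ equals, up to $O(1/n)$,
$$\int\rho_1(W-w)(u)\,\frac{\int f(u,v)\{G_0(v)-\mu(u,v)\}\,dv}{f_1(u)}\,du .$$
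If $\mu$ depends only on $v$, it equals, up to $O(1/n)$,
$$\int\rho_2(G_0-\mu)(v)\,\frac{\int\{\rho(u,v)W(u)-f(u,v)\}\,du}{\rho_2(v)}\,dv .$$
In each case the first factor is $O(N^{-q})$ with zero bin averages, and the fraction is $q$-Hölder. So $|E\widehat B|\lesssim N^{-2q}+1/n$, which is $o(n^{-1/2})$ for $q>1/4$. ∎

*Proof of Proposition 2.* (i) Let $h(x)=x-1/2$. The choice
$$\pi_1(u)=\tfrac12+\tfrac12h(u),\qquad \mu_1=\mu_*,\qquad f(u,v)=f_*(v)\big[1+24\{\pi_*(v)-\tfrac12\}h(u)\big]$$
gives $(V,T,Y)$ the one-dimensional law with parameters $(f_*,\pi_*,\mu_*)$. The choice
$$\pi_1=\pi_*,\qquad \mu_1(v)=\tfrac12+\tfrac12h(v),\qquad f(u,v)=f_*(u)\big[1+24\{\mu_*(u)-\tfrac12\}h(v)\big]$$
does the same for $(U,T,Y)$. For a small enough ball, both laws lie in $\mathcal M(q,q,q)$ and have $\Delta=\int f_*\mu_*-1/2$. The cited bound applies.

(ii) Under (1),
$$\rho_2(v)=E\{Df(U,v)/f_1(U)\},\qquad \psi=E\{DYf_2(V)/\rho_2(V)\}.$$
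Estimate the first expectation by an average over half the sample, truncated below at $M^{-2}$. The summands are bounded, so $\|\widehat\rho_2-\rho_2\|_*^2\lesssim1/n$. Averaging $DYf_2(V)/\widehat\rho_2(V)$ over the other half then estimates $\psi$ with mean squared error $O(1/n)$. ∎
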